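# The Entropy Cost of Lower Bounds for Arbitrary Local Oracles in Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Braun, Guzmán and Pokutta proved that minimizing a Lipschitz convex function over the box $[-1,1]^n$ to a fixed small accuracy takes $\Omega(n)$ queries on average. For one particular subgradient oracle their hard distribution has $O(n)$ bits of entropy. For arbitrary local oracles they add a continuous random perturbation. We show that extra randomness is unavoidable, and we determine how much is needed. At fixed accuracy, every distribution of entropy $o(n\log n)$ can be solved with $o(n)$ expected queries to the oracle returning value and subdifferential. Conversely, $O(n\log n)$ bits suffice for an $\Omega(n)$ bound against all local oracles.

The logarithm disappears when the dimension is polynomially larger than the number of queries. For $n\ge CT^8$ we construct $2^{O(T)}$ functions that require $T$ queries to any local oracle, and this size is optimal. The construction works on the box and, at accuracy of order $T^{-1/p}$, on the $L^p$-ball for $p\ge2$. Finally, for countable families, Yao's principle always holds for the maximal local oracle but can fail for the subdifferential oracle.

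## I. Introduction

An information-theoretic lower bound compares the entropy of a hidden instance with the information in one oracle answer. In the simplest case an instance is a string of $O(T)$ random bits, each answer discloses $O(1)$ of them, and about $T$ queries are needed.

Braun, Guzmán and Pokutta [1] put nonsmooth convex optimization into this form by a reduction from string guessing. Their reduction needs an oracle that picks a single, uninformative subgradient at every kink. A general local oracle can show all the pieces meeting at a kink. To handle such oracles, [1] perturbs the instances by continuous random variables, which makes the entropy infinite.

One may hope that a better encoding of strings would be hard for all local oracles without perturbation. We prove that no such encoding gives the $\Omega(n)$ bound on the box at fixed accuracy, and that one does exist in higher dimension.

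### Related work

Local oracles and their worst-case complexity go back to [2]. The tight distributional bounds on the box are [1, Theorem IV.2] for a single-coordinate oracle and [1, Theorem VI.5] for all local oracles. The approach was recently carried over to nondual settings [3]. Perturbations on a finite grid appear in [4] for a different oracle model. These works exhibit hard distributions, whereas our main theorem is a restriction on all of them. We know of no earlier lower bound on their entropy that is superlinear in the number of queries.

We use several known ideas. Section III is a halving argument in the style of [5], [6]. Section IV combines a variant of randomized smoothing [7], coordinatewise step sizes [8], [9], and the sprinkling technique from random graphs. Section V starts from chains of hidden directions with decreasing offsets [10], [11]. Its additional masking terms serve a purpose similar to the wall function of [12].

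### Contribution

Let $\mathrm{Ent}(n,T)$ be the infimum of the entropies of distributions on 1-Lipschitz convex functions over $[-1,1]^n$ that require $T$ expected queries to every local oracle. Fix an accuracy $0<\varepsilon\le1/6$ and a constant $0<\alpha\le1/5$. We prove that, as $T\to\infty$,

$$
\mathrm{Ent}(n,T)=\begin{cases}\Theta(T\log T)&\text{if }\alpha n\le T\le n/5,\\ \Theta(T)&\text{if }n\ge CT^8.\end{cases}\tag{1}
$$

Here $C$ is universal, and the constants in the first case depend on $\alpha$ and $\varepsilon$.

**Extra randomness is necessary on the box.** The first case of (1) follows from Theorem IV.1, our main result, and Proposition IV.2. Theorem IV.1 assumes nothing about the structure of the instances. For differentiable instances it applies to the ordinary gradient oracle. It concerns fixed accuracy, and we do not determine the dependence on $\varepsilon$.

**Smallest hard families in polynomial dimension.** The second case follows from Theorem V.1 and Proposition III.1. Theorem V.1 also recovers the $\Omega(\varepsilon^{-p})$ bound of [1] for $2\le p<\infty$ and all local oracles, in polynomial dimension, with only $2^{O(\varepsilon^{-p})}$ instances.

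**Yao's principle.** Whether it applies to infinite families is left open in [1, Section II-B]. For countable families, Theorem VI.1 shows that the answer depends on the oracle.

## II. Preliminaries

### A. Oracles and complexity

Logarithms are binary, $[n]=\{1,\dots,n\}$, and $a_\pm=\max\{\pm a,0\}$. The domain $X$ is the unit $L^p$-ball of $\mathbb R^n$, which is the box when $p=\infty$. An *instance* is a convex function $f\colon X\to\mathbb R$ that is 1-Lipschitz in the $L^p$ norm. Its minimum is $f^*$, and $x$ is an *$\varepsilon$-minimum* if $f(x)\le f^*+\varepsilon$.

Two functions have the same *germ* at $x$ if they agree on a neighborhood of $x$ in $X$. An oracle is *local* if its answer at $x$ depends only on $x$ and the germ. The *maximal oracle* returns the germ itself, so a lower bound for it holds for every local oracle. The *subdifferential oracle* returns $f(x)$ and the set $\partial f(x)$, and is local.

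For an algorithm $A$, let $T_A(f)$ be the index of its first query that is an $\varepsilon$-minimum. A *prior* $\mu$ is a distribution on countably many instances, with entropy $H(\mu)=\mathbb E\log(1/\mu(f))$. Its *complexity* is $\inf_A\mathbb E\,T_A(f)$. Here $A$ knows $\mu$ and has unlimited computational power. Randomizing $A$ does not change this infimum. The *posterior* is $\mu$ conditioned on the answers received so far.

### B. Standard tools

**Fact II.1** (Kakutani [13]). A correspondence from a nonempty compact convex subset of $\mathbb R^m$ to itself has a fixed point if it has a closed graph and nonempty convex values.

**Fact II.2** ([14, Theorem 6.10]). Let $h\colon[0,1]^m\to\mathbb R$ be convex and $L$-Lipschitz in the Euclidean norm. If $Z\in[0,1]^m$ has independent coordinates, then $\mathbb P[h(Z)>\mathbb Eh(Z)+u]\le e^{-u^2/(2L^2)}$ for all $u>0$.

**Fact II.3** (AdaGrad [8], [9]). For every box $X'\subseteq[-1,1]^n$ there is a rule choosing $w_t\in X'$ from $g_1,\dots,g_{t-1}$ such that, for all $g_1,\dots,g_N\in\mathbb R^n$ and $u\in X'$,

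$$
\sum_{t=1}^N\langle g_t,w_t-u\rangle\le3\sum_{i=1}^n\Big(\sum_{t=1}^Ng_{t,i}^2\Big)^{1/2}.
$$

## III. Entropy as an upper bound

We first show that every query forced on the algorithm costs a bit of entropy.

**Proposition III.1.** *For the subdifferential oracle and every $\varepsilon\ge0$, the complexity of a prior $\mu$ is at most $H(\mu)+1$.*

*Proof.* Let $\nu$ be the current posterior. Call a finite set of instances a *majority* if its $\nu$-mass exceeds $1/2$, and define

$$
m(x)=\sup_{C\text{ a majority}}\ \min_{f\in C}f(x).
$$

Any two majorities intersect, so $\min_{f\in C}f\le m\le\max_{f\in C}f$ for every majority $C$. The function $m$ is lower semicontinuous. The algorithm queries a minimizer $x_0$ of $m$.

Suppose some answer has probability above $1/2$. The instances giving it share their value and directional derivatives at $x_0$, and they include a majority $C$. For any such $f$ and any $x\in X$, as $t\downarrow0$,

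$$
f(x_0)=m(x_0)\le m(x_0+t(x-x_0))\le f(x_0)+tf'(x_0;x-x_0)+o(t).
$$

Hence $x_0$ minimizes $f$.

So each query either minimizes the hidden instance or at least halves the mass of the consistent instances. This gives $T_A(f)\le1+\log(1/\mu(f))$. ∎

## IV. Entropy of hard distributions for the box

Throughout this section $X=[-1,1]^n$.

**Theorem IV.1.** *For all $\varepsilon,\alpha\in(0,1]$ there are $\beta>0$ and $n_0$ with the following property. For $n\ge n_0$, every prior on the box with $H(\mu)\le\beta n\log n$ has complexity at most $\alpha n$ for the subdifferential oracle. One can take $\beta=\frac18(\alpha\varepsilon^3/121)^{13}$.*

Before proving the theorem, we check that the order $n\log n$ cannot be improved.

### A. A matching family

The next proposition is a discrete version of the perturbation argument of [1].

**Proposition IV.2.** *Let $\varepsilon\le1/2$. There is a prior on at most $(2n^3)^n$ instances such that every algorithm using the maximal oracle has $\mathbb P[T_A\le n/4]=O(1/n)$. In particular, its complexity is at least $n/5$ for large $n$.*

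*Proof.* Let $f(x)=\max_i(s_ix_i+\delta_i)$. The $s_i$ are uniform signs and the $\delta_i$ are uniform on $n^3$ points of $[0,1/4]$, all independent. Since $f^*\le-3/4$, an $\varepsilon$-minimum has $s_ix_i<0$ for all $i$.

A piece is *active* if it attains the maximum. A *collision* occurs if a piece is active at a query for the first time and another piece is active there too.

Fix $i$ and everything except $\delta_i$. Until piece $i$ becomes active, the algorithm runs as on the function with that piece deleted. (Extend the algorithm arbitrarily to such germs.) Each query of that run produces a tie for at most one value of $\delta_i$. Summing over $i$, the first $n/4$ queries contain a collision with probability at most $1/(4n)$.

Now fix $\delta$ and simulate the oracle. At a query $x$, sort the pairs $(i,b)\in[n]\times\{\pm1\}$ by decreasing $bx_i+\delta_i$. Test whether $s_i=b$ in this order, stopping at the first success. Return the germ of the maximum of all pieces whose tests have succeeded so far. Without collisions, these are exactly the pieces that have ever been active, so the simulation is correct.

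Each test of an unknown sign is a fair coin, and each query contains one success. Hence, except with probability $e^{-\Omega(n)}$, at least $n/4$ signs remain unknown during the first $n/4$ queries. While they do, each query is an $\varepsilon$-minimum with conditional probability at most $2^{-n/4}$. ∎

### B. Balanced queries

The idea behind Theorem IV.1 is as follows. By Fact II.3, a hard instance must keep returning subgradients with large entries in new coordinates. We add sparse random spikes to the query. If many pieces with large entries are nearly active, the spikes lift some of them. We damp the few spikes on which the posterior expects a large entry. A large entry on a remaining spike is then unexpected, and observing it consumes $\Omega(\log n)$ bits of entropy.

We prove the following quantitative statement.

**Proposition IV.3.** *Let $1/\zeta\ge3$ be an integer, let $n$ be large enough in terms of $\zeta$, and let $H(\mu)\le\frac18\zeta^{13}n\log n$. There is a randomized algorithm that makes at most $2\zeta n$ queries to the subdifferential oracle and outputs $\hat x\in X$ with $\mathbb E[f(\hat x)-f^*]\le23\zeta$.*

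We use the parameters

$$
\eta=\zeta^3,\quad J=\eta^{-2},\quad B=n^{1/(8J)},\quad K=n^{1/8},\quad\tau=B/K\le n^{-1/16},
$$

and the densities

$$
\pi_j=B^{2j}n^{-1/2}\in[n^{-1/2},n^{-1/4}],\qquad0\le j\le J.
$$

Terms written $o(1)$ tend to zero as $n\to\infty$ for fixed $\zeta$, uniformly in everything else.

Let $X'=(1-2\zeta)X$, and let $\Sigma=\{\pm e_1,\dots,\pm e_n\}$ be the set of *spikes*. We write $\omega\sim\pi$ if $\omega\subseteq\Sigma$ contains each spike independently with probability $\pi$. A *damping* of $\omega$ is a vector $\theta\in[0,1]^\omega$ with at most $K$ entries smaller than 1. Together with $x\in X'$ it defines the query

$$
y=x+\zeta\sum_{\sigma\in\omega}\theta_\sigma\sigma.\tag{2}
$$

This point is interior to $X$, so every subgradient $g$ there has $\|g\|_1\le1$. We repeatedly use that $\sum_{\sigma\in\Sigma}\langle g,\sigma\rangle_+=\sum_{\sigma\in\Sigma}\langle g,\sigma\rangle_-=\|g\|_1$.

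**Lemma IV.4** (Balanced query). *For every prior $\nu$, every $x\in X'$ and every $\omega\subseteq\Sigma$, there is a damping $\theta$ with the following property. Each answer at $y$ of probability at least $1/B$ contains a subgradient $g$ such that $\langle g,\sigma\rangle\le\tau$ whenever $\theta_\sigma>0$.*

*Proof.* Let $\Delta=\{q\in\mathbb R^\omega_{\ge0}:\sum_\sigma q_\sigma\le1\}$. For any $\theta\in[0,1]^\omega$, with $y$ as in (2), put

$$
Q_f(\theta)=\{q\in\Delta:\text{some }g\in\partial f(y)\text{ has }\langle g,\sigma\rangle\le q_\sigma\text{ for all }\sigma\in\omega\}.
$$

This correspondence has nonempty convex values and a closed graph. By a diagonal argument, so does the weighted Minkowski sum $Q(\theta)=\sum_f\nu(f)Q_f(\theta)$.

For $q\in\Delta$, let $\Theta(q)$ consist of all $\theta\in[0,1]^\omega$ with $\theta_\sigma=1$ when $q_\sigma<1/K$, and $\theta_\sigma=0$ when $q_\sigma>1/K$. Fact II.1 gives a pair with $q\in Q(\theta)$ and $\theta\in\Theta(q)$. At most $K$ entries of $q$ reach $1/K$, so $\theta$ is a damping.

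Write $q=\sum_f\nu(f)q_f$ with $q_f\in Q_f(\theta)$, and let $g_f$ be corresponding subgradients. Consider the instances giving one answer of probability at least $1/B$. The $\nu$-weighted average $g$ of their $g_f$ lies in their common subdifferential, and $\langle g,\sigma\rangle\le Bq_\sigma$. If $\theta_\sigma>0$, this is at most $B/K=\tau$. ∎

### C. Sparse smoothing

Fix an instance $f$. The objects in this subsection are used only in the analysis.

For $\|g\|_1\le1$, let $\ell_g$ be the largest affine minorant of $f$ on $X$ with slope $g$. It depends continuously on $g$. Let $\mathcal G$ consist of the $2n+1$ compact sets

$$
G_0=\{g:\|g\|_1\le1\},\qquad G_\sigma=\{g\in G_0:\langle g,\sigma\rangle\ge\eta\}\quad(\sigma\in\Sigma).
$$

For $G\in\mathcal G$ define

$$
h_G(x,\omega)=\max_{g\in G}\Big[\ell_g(x)+\zeta\sum_{\sigma\in\omega}\min\{\langle g,\sigma\rangle_+,\tau\}\Big],\qquad\Phi_{j,G}(x)=\mathbb E_{\omega\sim\pi_j}h_G(x,\omega).
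$$

Thus $h_G$ counts only small gains from each spike. Every $\Phi_{j,G}$ is convex and 1-Lipschitz in the $L^\infty$ norm. We abbreviate $\Phi_j=\Phi_{j,G_0}$, so that $f\le\Phi_j\le f+\zeta$ on $X'$. Put

$$
I_j(x)=\{\sigma\in\Sigma:\Phi_{j,G_\sigma}(x)\ge\Phi_j(x)-\zeta\eta/2\}.
$$

We call level $j$ *rich at $x$* if $|I_j(x)|>n^{3/4}$.

The next lemma says that spikes at one level attain the smoothed value of the previous level, however they are damped. They exceed it if the previous level is rich.

**Lemma IV.5** (Sprinkling). *Let $x\in X'$ and $j\in[J]$. Assign any damping to each subset $\omega'$ of $\Sigma$, and let $y(\omega')$ be the resulting query. Then*

$$
\mathbb E_{\omega'\sim\pi_j}f(y(\omega'))\ge\Phi_{j-1}(x)+\frac{\zeta\eta}2\,\mathbf 1[j-1\text{ is rich at }x]-o(1).
$$

*Proof.* Keep each element of $\omega'$ independently with probability $B^{-2}$, obtaining $\omega\sim\pi_{j-1}$. Fix $G\in\mathcal G$, and let $g=g(\omega)$ be the lexicographically least maximizer in $h_G(x,\omega)$.

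We first show that spikes of the wrong sign are negligible:

$$
\mathbb E\sum_{\sigma\in\omega'}\langle g,\sigma\rangle_-\le\frac{\pi_{j-1}}{1-\pi_{j-1}}+\pi_j=o(1).\tag{3}
$$

Given $\omega$, each spike outside $\omega$ belongs to $\omega'$ with probability at most $\pi_j$. This accounts for the second term.

For the first term, let $\sigma\in\omega$ have $\langle g(\omega),\sigma\rangle<0$. Deleting $\sigma$ preserves the score of $g(\omega)$ and raises no other score. Hence $g(\omega\setminus\{\sigma\})=g(\omega)$. The probability of $\omega$ is $\pi_{j-1}/(1-\pi_{j-1})$ times that of $\omega\setminus\{\sigma\}$. Reindexing the sum by $\omega\setminus\{\sigma\}$ and using $\|g\|_1\le1$ proves (3).

Let $R$ be the set of spikes with $\theta_\sigma<1$. Since $f\ge\ell_g$,

$$
f(y(\omega'))\ge h_G(x,\omega)-\zeta\tau|\omega\cap R|-\zeta\sum_{\sigma\in\omega'}\langle g,\sigma\rangle_-.\tag{4}
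$$

The set $R$ does not depend on the thinning, so $\tau\,\mathbb E|\omega\cap R|\le\tau K/B^2=1/B=o(1)$. Taking $G=G_0$ proves the lemma when $j-1$ is not rich.

Now suppose that $I=I_{j-1}(x)$ has more than $n^{3/4}$ elements. Choose $\sigma_0\in I$ uniformly and independently. Take $G=G_{\sigma_0}$ and $\omega''=\omega'\cup\{\sigma_0\}$, and let $R$ now refer to the damping of $\omega''$.

The spike $\sigma_0$ has $\langle g,\sigma_0\rangle\ge\eta$, of which $h_G$ counts at most $\tau$. Therefore $f(y(\omega''))$ is at least the right side of (4) plus $\zeta(\eta-\tau)\mathbf 1[\sigma_0\notin R]$. Both error estimates hold conditionally on $\sigma_0$. By the definition of $I$,

$$
\mathbb Ef(y(\omega''))\ge\Phi_{j-1}(x)-\frac{\zeta\eta}2+\zeta\eta\,\mathbb P[\sigma_0\notin R]-o(1).\tag{5}
$$

For $A\subseteq\Sigma$ and $\sigma\in A\cap I$ we have

$$
\mathbb P[\omega''=A,\ \sigma_0=\sigma]=\frac{\mathbb P[\omega'=A]}{|I|\pi_j},\qquad|I|\pi_j\ge n^{1/4}.
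$$

This has two consequences. First, $\mathbb P[\sigma_0\in R]\le K/n^{1/4}=o(1)$. Second, the law of $\omega''$ has density $|A\cap I|/(|I|\pi_j)$ with respect to that of $\omega'$. This density has mean 1 and variance at most $n^{-1/4}$. Since $|f(y)-f(x)|\le\zeta$, replacing $\omega''$ by $\omega'$ changes the left side of (5) by $o(1)$. ∎

### D. The algorithm

Set

$$
\rho=\zeta\eta/16,\qquad P=1/(\rho\zeta),\qquad N=P\lceil\zeta n/P\rceil.
$$

For large $n$ we have $\zeta n\le N\le2\zeta n$. The algorithm has $P$ phases of $N/P$ steps. Phase $k$ has a base point $z_k$, with $z_1=0$. A single copy of AdaGrad on $X'$ runs through all phases. Step $t$ of phase $k$ is as follows.

1. Obtain $w_t$ from AdaGrad and put $x_t=(1-\rho)z_k+\rho w_t$.
2. Draw $j_t$ uniformly from $[J]$, and then draw $\omega_t\sim\pi_{j_t}$.
3. Query the point $y_t$ given by Lemma IV.4 for $x_t$, $\omega_t$ and the current posterior.
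4. If the answer had posterior probability at least $1/B$, set $S_t=0$ and let $g_t$ be the subgradient from the lemma. Otherwise set $S_t=1$ and take any $g_t\in\partial f(y_t)$. Pass $g_t$ to AdaGrad.

The next base point $z_{k+1}$ is the average of the $x_t$ in phase $k$. The output $\hat x$ is the average of $z_1,\dots,z_P$.

*Proof of Proposition IV.3.* Each step with $S_t=1$ divides the mass of the consistent instances by more than $B$. This mass never falls below $\mu(f)$, so

$$
\mathbb E\sum_tS_t\le\frac{H(\mu)}{\log B}\le\zeta^7n\le\eta^2N.\tag{6}
$$

*Two estimates for one step.* Write $\mathbb E_t$ for expectation given $f$ and everything before step $t$. Let $\Phi=\frac1J\sum_{j=1}^J\Phi_j$, and let $r_t$ be the fraction of levels in $[J]$ that are rich at $x_t$.

Average Lemma IV.5 over $j\in[J]$. Shifting the index from $j-1$ to $j$ costs at most $\zeta/J$ in the first term and $\zeta\eta/(2J)$ in the second. Thus, for large $n$,

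$$
\mathbb E_tf(y_t)\ge\Phi(x_t)+\frac{\zeta\eta}2r_t-2\zeta\eta^2.\tag{7}
$$

In the other direction, $f(y_t)=\ell_{g_t}(y_t)$. Hence for every $u\in X'$ and every $G\in\mathcal G$ containing $g_t$,

$$
f(y_t)+\langle g_t,u-x_t\rangle=\ell_{g_t}(u)+\zeta\sum_{\sigma\in\omega_t}\theta_\sigma\langle g_t,\sigma\rangle\le h_G(u,\omega_t)+\zeta S_t.\tag{8}
$$

The inequality follows from Lemma IV.4 if $S_t=0$, and from $\|g_t\|_1\le1$ if $S_t=1$.

*Most steps have their large entries in few coordinates.* As a function of the indicator vector of $\omega$, each $h_G(x,\omega)$ is a maximum of affine functions whose slopes have Euclidean norm at most $\sqrt\tau$. It also varies by at most $\zeta$. Define

$$
\Xi_t=\max_{G\in\mathcal G}\big(h_G(x_t,\omega_t)-\Phi_{j_t,G}(x_t)\big)_+.
$$

By Fact II.2, $\Xi_t>\tau^{1/4}$ with conditional probability at most $(2n+1)e^{-1/(2\sqrt\tau)}$. Therefore $\mathbb E_t\Xi_t=o(1)$.

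Next define

$$
D_t=\max_{G\in\mathcal G:\ g_t\in G}\big(\Phi_{j_t}(x_t)-\Phi_{j_t,G}(x_t)\big)\ge0.
$$

Taking $u=x_t$ in (8) gives $f(y_t)+D_t\le\Phi_{j_t}(x_t)+\Xi_t+\zeta S_t$. Together with (7), this yields

$$
\mathbb E_tD_t+\frac{\zeta\eta}2r_t\le3\zeta\eta^2+\zeta\,\mathbb E_tS_t.\tag{9}
$$

Call step $t$ *good* if $D_t\le\zeta\eta/4$ and $j_t$ is not rich at $x_t$. Let $N_{\rm bad}$ count the other steps. Markov's inequality, (9) and (6) give

$$
\mathbb EN_{\rm bad}\le\frac4{\zeta\eta}\cdot4\zeta\eta^2N=16\eta N.
$$

Let $t$ and $t'$ be good steps with the same phase and the same level $j$. If $\langle g_t,\sigma\rangle\ge\eta$, then $\Phi_j-\Phi_{j,G_\sigma}$ is at most $\zeta\eta/4$ at $x_t$. This difference is 2-Lipschitz, and $\|x_t-x_{t'}\|_\infty\le2\rho$. So it is at most $\zeta\eta/2$ at $x_{t'}$, which means $\sigma\in I_j(x_{t'})$. That set has at most $n^{3/4}$ elements.

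Fix one such $t'$ for each pair of phase and level that has a good step. It follows that the set

$$
U=\{i:|g_{t,i}|\ge\eta\text{ in some good step }t\}
$$

has size at most $PJn^{3/4}=o(n)$.

*Regret.* Let $x^*$ minimize $f$, and put $u^*=(1-2\zeta)x^*$. In a good step, $\sum_{i\notin U}g_{t,i}^2\le\eta$. In every step, $\|g_t\|_2\le1$. By Fact II.3 and the Cauchy–Schwarz inequality,

$$
\mathrm{Reg}:=\sum_t\langle g_t,w_t-u^*\rangle\le3\sqrt{|U|N}+3\sqrt{n(\eta N+N_{\rm bad})}.
$$

Jensen's inequality now gives $\mathbb E\,\mathrm{Reg}/N\le3\sqrt{17\eta/\zeta}+o(1)\le13\zeta$.

*Convergence.* In phase $k$ apply (8) with $G=G_0$ and $u=(1-\rho)z_k+\rho u^*$, so that $x_t-u=\rho(w_t-u^*)$. Using (7) and the convexity of $\Phi$,

$$
\Phi(x_t)\le(1-\rho)\Phi(z_k)+\rho\Phi(u^*)+\rho\,\mathbb E_t\langle g_t,w_t-u^*\rangle+\zeta\,\mathbb E_tS_t+2\zeta\eta^2.
$$

The average of the left side over the phase is at least $\Phi(z_{k+1})$. Sum over all steps, divide by $\rho N$, and use (6) and $\Phi(z_1)-\Phi(z_{P+1})\le1$:

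$$
\frac1P\sum_{k=1}^P\mathbb E[\Phi(z_k)-\Phi(u^*)]\le\frac1{\rho P}+13\zeta+\frac{3\zeta\eta^2}\rho=14\zeta+48\zeta^3\le20\zeta.
$$

Finally, $f(\hat x)\le\frac1P\sum_k\Phi(z_k)$ and $\Phi(u^*)\le f^*+3\zeta$. ∎

*Proof of Theorem IV.1.* Apply Proposition IV.3 with $1/\zeta=\lceil120/(\alpha\varepsilon^3)\rceil$, and query $\hat x$. This point fails to be an $\varepsilon$-minimum with probability at most $23\zeta/\varepsilon$.

Then run the projected subgradient method [2] on $(1-\varepsilon/2)X$. This set has Euclidean radius at most $\sqrt n$, and the subgradients have Euclidean norm at most 1. So the method queries an $\varepsilon$-minimum within $5n/\varepsilon^2$ steps. Altogether,

$$
\mathbb E\,T_A\le2\zeta n+1+115\zeta n/\varepsilon^3\le\alpha n
$$

for large $n$. ∎

## V. Unperturbed hard families in polynomial dimension

With more coordinates available, Proposition III.1 is tight up to a constant factor.

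**Theorem V.1.** *There is a universal constant $C$ with the following property. Let $2\le p\le\infty$, let $M$ be a positive integer, and let $n\ge CM^8$ and $\varepsilon\le1/(6M^{1/p})$. There is a prior on at most $2^{12M}$ instances over the unit $L^p$-ball such that every algorithm using the maximal oracle satisfies*

$$
\mathbb P[T_A\le t]\le3M\cdot2^{4t-M}\qquad\text{for all }t\ge1.
$$

*In particular, the complexity is at least $M/10$ for $M\ge40$.*

An instance will be a path in a tree of constant degree, with one piece for each node on the path. An algorithm could try to probe many continuations of the known prefix in one query. We add a mask to each piece so that such a query tends to raise the next piece more than the deeper ones.

### Construction of the function family

Let $q=2^{12}$, $\tau=1/(30M)$ and $k=2M/\tau^2$. The nodes are the strings over $[q]$ of length at most $M$, and $s|_l$ is the prefix of $s$ of length $l$. In this section $\mathbb R^d$ carries the normalized inner product $\langle a,b\rangle=\frac1d\sum_ia_ib_i$, with norm $|\cdot|$.

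By Hoeffding's inequality and a union bound, for some $d=O(Mk^2)=O(M^7)$ there are vectors $u_v\in\{\pm1\}^d$ with $|\langle u_v,u_w\rangle|\le1/k$ for all distinct nodes. For any set $V$ of at most $k$ nodes, the Gram matrix has norm at most 2. Hence

$$
\sum_{v\in V}\langle u_v,\xi\rangle^2\le2|\xi|^2\qquad(\xi\in\mathbb R^d).\tag{10}
$$

We work with points $x=(x_1,\dots,x_M)\in(\mathbb R^d)^M$ satisfying $|x_j|^2\le M$. For a node $w$ of length $j\ge1$ and a node $v$ of length $l<j$, define

$$
y_w(x)=\big(|\langle u_w,x_j\rangle|-\tau\big)_+,\qquad N_{v,j}=\Big(\sum_{w\in[q]^j:\ w|_l=v}y_w^2\Big)^{1/2},\qquad W_v=\sum_{j=l+1}^M4^{l-j}N_{v,j}.
$$

For nodes of length $M$ put $W_v=0$. All these functions are convex.

By (10), fewer than $k$ nodes of each length have $y_w(x)>0$. Applying (10) to these nodes gives $N_{v,j}(x)\le N_{v,j}(x')+\sqrt2\,|x_j-x'_j|$.

For $s\in[q]^M$ let

$$
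F_s=\max_{l\in[M]}P_l,\qquad P_l(x)=W_{s|_{l-1}}(x)-\langle u_{s|_l},x_l\rangle-3\tau l.
$$

The piece $P_l$ depends only on $s|_l$. The function $F_s$ is convex and 2-Lipschitz in the norm $\max_j|x_j|$.

For $z$ in the unit $L^p$-ball, let $x$ be $(Md)^{1/p}$ times the first $Md$ coordinates of $z$. Since $p\ge2$, we have $|x_j|\le M^{1/p}\|z\|_p$. Therefore $f_s(z)=F_s(x)/(2M^{1/p})$ is an instance. The prior chooses $s$ uniformly.

**Lemma V.2.** *A point is an $\varepsilon$-minimum of $f_s$ for at most $40M$ strings $s$.*

*Proof.* The point $x^*=(u_{s|_1},\dots,u_{s|_M})$ comes from a feasible $z$. At $x^*$, only prefixes of $s$ have $y_w>0$, so every mask is at most $1/3$. Thus $F_s(x^*)\le-2/3$.

An $\varepsilon$-minimum therefore has $P_M(x)\le-1/3$, which implies $\langle u_s,x_M\rangle\ge7/30>\tau$. By (10), at most $2M(30/7)^2\le40M$ strings satisfy this. ∎

### Progress made by one query

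**Lemma V.3.** *Fix $x$ and integers $0\le l<j\le M$, and condition on $s|_l$. The probability that $P_j(x)\ge P_i(x)$ for all $l<i<j$ is at most $8\cdot4^{l-j}$.*

*Proof.* The claim is trivial for $j=l+1$, so let $D=j-l\ge2$. All functions below are evaluated at $x$.

The children of a node partition its descendants. By the Cauchy–Schwarz inequality, a uniformly random child $vc$ of $v$ thus satisfies

$$
\mathbb E[y_{vc}+W_{vc}]\le\frac4{\sqrt q}W_v=\frac{W_v}{16}.\tag{11}
$$

Call position $i$ *lucky* if $y_{s|_i}>W_{s|_{i-1}}/2$. Given $s|_{i-1}$, this has probability at most $1/8$.

Put $E=W_{s|_{j-1}}+y_{s|_j}$. For $i<j$, iterating (11) and applying Markov's inequality gives

$$
\mathbb P\big[E>W_{s|_{i-1}}/2\ \big|\ s|_{i-1}\big]\le\frac{17}8\,16^{i-j}\le2\cdot8^{i-j}.\tag{12}
$$

Both estimates also hold when $W_{s|_{i-1}}=0$, since both events are then impossible.

If $P_j\ge P_i$, then $E\ge W_{s|_{i-1}}-y_{s|_i}+\tau$. So either all $D-1$ intermediate positions are lucky, or the event in (12) occurs for the first unlucky position $i$. The total probability is at most

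$$
8^{1-D}+\sum_{i=l+1}^{j-1}8^{l+1-i}\cdot2\cdot8^{i-j}=(2D-1)\,8^{1-D}\le8\cdot4^{-D}.\qquad∎
$$

*Proof of Theorem V.1.* Let $l_r$ be the largest index of a piece that is active at one of the first $r$ queries, and let $l_0=0$. At query $r$, the germ of $F_s$ is that of $\max_{i\le l_r}P_i$. Hence query $r+1$ is determined by $l_1,\dots,l_r$ and $s|_{l_r}$.

Fix a nondecreasing sequence $l_1,\dots,l_{t-1}$, and expose the corresponding prefixes of $s$ in turn. If $l_r>l_{r-1}$, then query $r$ must satisfy the event of Lemma V.3, and this event depends only on $s|_{l_r}$. Apply Lemma V.2 to query $t$. The probability that the sequence occurs and query $t$ is an $\varepsilon$-minimum is at most

$$
\Big(\prod_{r=1}^{t-1}8\cdot4^{l_{r-1}-l_r}\Big)\cdot40M\,q^{l_{t-1}-M}\le40M\cdot8^{t-1}4^{-M}.
$$

There are at most $2^{M+t-1}$ sequences. Thus $\mathbb P[T_A=t]\le40M\cdot16^{t-1}2^{-M}$, and summing proves the bound. For $M\ge40$ it gives $\mathbb P[T_A\le M/5]\le1/2$. ∎

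## VI. Finite families and Yao's principle

We finally ask whether finitely supported priors always capture randomized complexity. The *distributional complexity* of a countable family $\mathcal F$ is the supremum of the complexities of priors on $\mathcal F$. Its *randomized complexity* is the infimum of $\sup_{f\in\mathcal F}\mathbb E_AT_A(f)$ over mixtures of deterministic algorithms. By averaging, the first is at most the second.

**Theorem VI.1.**

*(i) For the maximal oracle, the two complexities coincide on every countable family. Both equal the supremum over finitely supported priors.*

*(ii) For the subdifferential oracle, $\varepsilon=1/4$ and large $n$, some countable family on $[-1,1]^{n+1}$ has distributional complexity at most $2$ and randomized complexity at least $n/5$.*

*Proof.* (i) Identify a deterministic algorithm with its array of queries $(x_t(f))\in X^{\mathcal F\times\mathbb N}$. The arrays that arise are those satisfying the following condition for all $t\ge0$: if $f$ and $f'$ have the same first $t$ queries and the same germs there, then $x_{t+1}(f)=x_{t+1}(f')$.

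The set where two instances have the same germ is open in $X$. By induction on $t$, the condition is therefore preserved under pointwise limits. So the algorithms form a compact metrizable space. Each map $A\mapsto T_A(f)$ is lower semicontinuous, because the set of $\varepsilon$-minima is closed.

Let $v$ be the supremum over finitely supported priors. Assume $v<\infty$, and let $\delta>0$. For every finite $\mathcal F_0\subseteq\mathcal F$, some finite mixture costs at most $v+\delta$ on each member of $\mathcal F_0$. Otherwise, separating the convex hull of the finite cost vectors from $(-\infty,v+\delta]^{\mathcal F_0}$ would give a prior of complexity at least $v+\delta$. It suffices to consider finite cost vectors, since an algorithm can finish by trying a minimizer of each member.

For each $f$ and $\delta$, the Borel probability measures with $\mathbb E_AT_A(f)\le v+\delta$ form a weakly closed set. We have shown that these sets have the finite intersection property. By weak compactness they share a point, which is a randomized algorithm of cost at most $v$.

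(ii) Let $\mathcal F_0$ be the family of Proposition IV.2, and give its members $g$ distinct labels $c_g\in(0,1]$. For $j\ge1$, choose a smooth function $b_j$ supported in $[\frac34\,2^{-j},\frac54\,2^{-j}]$ with $|b_j''|\le1$ and $b_j'(2^{-j})\ne0$. The family consists of the instances

$$
f_{g,k}(x,z)=\frac12\Big(g(x)+\frac{z^2}2+c_g\sum_{j\ge k}b_j(z)\Big),\qquad g\in\mathcal F_0,\ k\ge1.
$$

The part depending on $z$ is convex, differentiable and minimized at $0$.

Given a prior, query $(0,2^{-j})$. If $k\le j$, the derivative in $z$ identifies $g$, and the second query is a minimizer. Otherwise, try a minimizer of every member of $\mathcal F_0$. Letting $j\to\infty$ shows that the complexity of the prior is at most 2.

Now let $f_{g,\infty}=\frac12(g(x)+z^2/2)$. Any finite set of queries receives the same answers from $f_{g,k}$ as from $f_{g,\infty}$ once $k$ is large, and the two functions have the same minimum. Hence $\liminf_kT_A(f_{g,k})\ge T_A(f_{g,\infty})$ for every deterministic $A$.

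A $1/4$-minimum of $f_{g,\infty}$ gives a $1/2$-minimum of $g$. Averaging over $g$, Fatou's lemma and Proposition IV.2 show that every randomized algorithm has worst-case expected cost at least $n/5$. ∎
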